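# RECORD-EDIT NORMAL FORMS UNDER UNEQUAL CORRUPTION CHARGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A damaged record is compatible with every world whose missing and mismatching fields fit a shared budget. If each field charges both kinds of damage equally, an edit reaching a definite report can be made to agree with one surviving world. This normal form is known to fail under unequal charges. We determine what replaces it, for binary fields, nonempty target reports, and edit costs that depend only on the changed fields. For any set of permitted charges, the worst-case number of writes that must contradict the surviving worlds equals an explicit zero-sum invariant. With unit mismatch charge and missing charge λ, this number is exactly ⌈λ⌉ − 1 for λ ≥ 1 and is unbounded for λ < 1. With integer field weights at most C and real budgets, we find its order of growth for every fixed λ > 1. It is Θ(log C) for rational λ. For irrational λ it is finite, at least linear in C, and within an absolute constant factor of a Diophantine approximation function. Normalization edits no additional field, so it preserves minimum edit costs and blocking field sets. Under equal charges, it makes every write of a singleton-target edit agree with every surviving world.

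## 1 INTRODUCTION

An audit report lists the conclusions that remain possible after allowing for damage to a record. Editing the record can change that list. To reach a prescribed report, an edit must remove all worlds with unwanted labels and keep a world for each wanted label. We ask which kinds of edits this requires.

Anonymous (2027, Theorem 2) answered the question for definite reports when a missing value and an incorrect value cost the same. Their *survivor-aligned normal form* uses only deletions and writes that agree with one final survivor. Their Proposition 1 shows that, if a missing value costs λ times as much as an incorrect one, this restriction is complete only at λ = 1. They give no replacement for other ratios.

Our approach is to repair several writes together. Suppose λ = 2 and two writes contradict the survivor. Erase one and give the other the survivor's value. The survivor still pays two units on these fields. Every other world paid at most two units there and now pays at least two, so no excluded world returns. In general, such an *exchange* is safe whenever its net effect on the survivor is too small to move any world across the budget.

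We prove that exchanges account for the whole worst case (Theorem 1). They can be applied until none is available. Conversely, any list of charges that resists them is forced by an instance with only two worlds. We call the resulting number of exceptional writes the *defect*, and we evaluate it in Theorems 2 and 3.

**Table 1:** The defect when field j has mismatch charge $c_j\in\{1,\dots,C\}$ and missing charge $\lambda c_j$, in the worst case over instances and real budgets. The function $N_\lambda(C)$ is defined in Section 4.2.

| Charges | Anonymous (2027), singleton targets | This paper, all nonempty targets |
|---|---|---|
| $\lambda<1$ | alignment fails | unbounded |
| $\lambda=1$ | $0$, for one survivor | $0$, for every witness set |
| $\lambda>1$, $C=1$ | alignment fails | exactly $\lceil\lambda\rceil-1$ |
| fixed rational $\lambda>1$ | alignment fails | $\Theta(\log C)$ |
| irrational $\lambda>1$ | alignment fails | $\Theta(N_\lambda(C))$, where $N_\lambda(C)>\lambda C/2$ |

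The finite bounds do not depend on the number of fields, the number of worlds, the number of labels, or either budget.

## 2 RELATED WORK

**Explanations and record edits.** Formal explanations identify features that force a prediction (Ignatiev et al., 2019), including for partially specified inputs (Béjar et al., 2023). The closest work is Anonymous (2027). We take from it the record model, the idea of normalizing around a survivor, and the passage from normal forms to covering constraints and protection. Our forcing instances generalize its two-world counterexamples. That work repairs one field at a time. Exchanges across fields are what allow unequal charges here.

**Zero sums and capacity bounds.** Keeping partial sums in a short interval is a standard way to bound minimal zero-sum sequences of integers; see Lambert (1987) and Sahs et al. (2013) for such bounds. We use this device in Theorem 3(a). Our logarithmic upper bound uses the known upper bound on the Sperner capacity of a directed cycle (Calderbank et al., 1993; Blokhuis, 1993; Alon, 1998). We include its short proof by the rank method of Haemers (1979). At λ = 2, the defect coincides with the extremal function of the distinct subset sums problem (Erdős, 1956; see Costa & Della Fiore, 2026). We claim no new bound for that problem.

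**Progressions and rotations.** Dense multisets have long progressions among their subset sums (Szemerédi & Vu, 2006; Bringmann & Wellnitz, 2021). For irrational ratios we prove an elementary statement of this kind. As in that literature, we pass to a common divisor and combine coarse and fine adjustments. We also use the stepping argument behind the three-gap theorem (Slater, 1967).

## 3 RECORD MODEL AND ALIGNMENT DEFECT

Write $[r]=\{1,\dots,r\}$. An instance has worlds $\mathcal H\subseteq\{0,1\}^r$ and a label map $y$ with values in any set. A record is a word $o\in\{\mathtt M,0,1\}^r$, where $\mathtt M$ means missing. Field $j$ has a mismatch charge $c_j>0$ and a missing charge $\mu_j\ge0$. For a real budget $b\ge0$, define

$$
d(w,o)=\sum_{j:\,o_j=\mathtt M}\mu_j+\sum_{j:\,o_j=1-w_j}c_j,\qquad
\Omega_b(o)=\{w\in\mathcal H:d(w,o)\le b\}. \tag{1}
$$

The members of $\Omega_b(o)$ are the *survivors*, and the *report* is $G_b(o)=y(\Omega_b(o))$. We abbreviate $\sum_{j\in A}c_j$ by $c(A)$, and likewise for other weights.

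Edits start from a center $o_0$. The edit set of $o$ is $S(o)=\{j:o_j\ne o_{0j}\}$, and its cost is $\kappa(S(o))$ for given weights $\kappa_j>0$. Given editable fields $E$ and an edit budget $a$, a record is *allowed* if $S(o)\subseteq E$ and its cost is at most $a$. The radius $\rho_T$ is the least cost of an allowed record with report $T$, or $\infty$ if there is none.

**Dissenting writes.** A *write* is a field $j\in S(o)$ with $o_j\ne\mathtt M$. If $G_b(o)\neq\varnothing$, a *witness set* is a set $V\subseteq\Omega_b(o)$ with $y(V)=G_b(o)$. The writes dissenting from $V$ are

$$
X(o,V)=\{j\in S(o):o_j=1-v_j\text{ for every }v\in V\}. \tag{2}
$$

The record is *$k$-aligned* if $|X(o,V)|\le k$ for every witness set $V$. For a singleton report, this says that each survivor disagrees with at most $k$ writes.

**Menus and their defect.** A *menu* $\mathcal C$ is a nonempty set of permitted charge pairs $(c,\mu)$. Its *defect* $\Delta(\mathcal C)$ is the least $k$ with the following property. In every instance with charges from $\mathcal C$, every record $o$ with a nonempty report has a $k$-aligned replacement $\tilde o$ such that

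$$
G_b(\tilde o)=G_b(o),\qquad S(\tilde o)\subseteq S(o),\qquad \Omega_b(\tilde o)\subseteq\Omega_b(o). \tag{3}
$$

If no such $k$ exists, then $\Delta(\mathcal C)=\infty$.

## 4 OPTIMAL EDIT STRUCTURE AND CHARGING BOUNDARIES

We first express the defect in terms of the charges alone. We then evaluate it for a common charge ratio, and finally turn to other menus.

### 4.1 A GENERAL EXCHANGE NORMAL FORM

Let $\Gamma$ be the additive group generated by the mismatch charges of $\mathcal C$. It is either $\gamma\mathbb Z$ for some $\gamma>0$ or dense in $\mathbb R$. In the first case, a *window* is an interval $(\phi-\gamma,\phi]$ with $0\le\phi<\gamma$. In the second case, the only window is $\{0\}$. Every window contains zero.

For a finite sequence of pairs $(c_j,\mu_j)$ from $\mathcal C$, an *exchange* is a pair $(A,B)$ of disjoint index sets, not both empty. Its *drift* is

$$
\varepsilon(A,B)=\mu(A)-c(A)-c(B). \tag{4}
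$$

The sequence is *rigid* if some window contains none of its drifts. Repeated pairs are permitted, and the empty sequence is rigid.

**Theorem 1 (Exchange normal form).** *For every menu $\mathcal C$, the defect $\Delta(\mathcal C)$ is the supremum of the lengths of its rigid sequences. More precisely:*

*(a) In any instance with charges from $\mathcal C$, every record $o$ with a nonempty report has a replacement $\tilde o$ satisfying (3) such that, for every witness set $V$ of $\tilde o$, the charges on $X(\tilde o,V)$ form a rigid sequence.*

*(b) For every rigid sequence of length $n\ge1$, there is an instance with charges from $\mathcal C$, two worlds, and a complete center supporting both labels, with the following property. A singleton report is reachable, and every allowed record reaching one has $n$ writes that disagree with both worlds.*

**Why an exchange is safe.** Erase the dissenting writes in $A$ and reverse those in $B$. The distance of each witness changes by exactly the drift. The distance of any other world changes by the drift plus a nonnegative element of $\Gamma$. All worlds pay the same missing charges, so their distances lie in one coset of $\Gamma$. The window records how far that coset can move without crossing the budget. Appendix A gives the proof.

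Part (b) shows that the strong requirements in the definition of the defect cost nothing. The same number of exceptions is needed merely to preserve whether an ambiguity can be resolved.

### 4.2 THE DEFECT OF A COMMON CHARGE RATIO

Let $\Delta(\lambda,C)$ be the defect of the menu $\{(c,\lambda c):c\in[C]\}$. The case $C=1$ is the distance $d_\lambda$ of Anonymous (2027).

For $\lambda>1$, let $p^-$ and $p^+$ be the least positive integers for which there are positive integers $q^-$ and $q^+$ with

$$
0\le q^-\lambda-p^-<1/C,\qquad 0\le p^+-q^+\lambda<1/C. \tag{5}
$$

They exist trivially for rational λ, and by density of its multiples modulo one for irrational λ. Put $N_\lambda(C)=\max\{p^-,p^+\}$.

**Theorem 2 (Defect for every ratio).** *Let $\lambda\ge0$ be real and let $C$ be a positive integer.*

*(a) If $\lambda<1$, then $\Delta(\lambda,C)=\infty$. Also, $\Delta(1,C)=0$.*

*(b) If $\lambda\ge1$, then $\Delta(\lambda,1)=\lceil\lambda\rceil-1$.*

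*(c) If $\lambda=p/q>1$ in lowest terms and $q\le C$, then*

$$
(p-1)\bigl(1+\lfloor\log_p(C/q)\rfloor\bigr)\le\Delta(\lambda,C)\le2p\ln(p^2C). \tag{6}
$$

*(d) If $\lambda>1$ is not a fraction with denominator at most $C$, then $N_\lambda(C)>\lambda C/2$ and*

$$
N_\lambda(C)-1\le\Delta(\lambda,C)<64\,N_\lambda(C). \tag{7}
$$

Appendix B proves (a)–(c), and Appendix C proves (d). The lower bounds in (a) and (b) hold even with a complete center, full editability, unit edit costs and equal integer budgets $a=b$.

**Why rationality matters.** For a rational ratio, a rank argument finds an exchange with zero drift among logarithmically many weights. For an irrational ratio, no drift is zero. An exchange must then approximate λ, from a side that the budget dictates.

If λ is irrational with bounded partial quotients, such as $\sqrt2$, then $\Delta(\lambda,C)=\Theta_\lambda(C)$. Small weights can also have a large effect. For $1<\lambda<3/2$ we have $\Delta(\lambda,1)=1$, whereas $\Delta(\lambda,2)>\frac1{2(\lambda-1)}-1$ (Appendix C.3).

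**What remains undetermined.** The two sides of (6) differ by a factor $O(\log p)$, which we do not remove. An exact formula would include a classical problem. At λ = 2 the drifts are the integers $c(A)-c(B)$, so $\Delta(2,C)$ is the largest size of a subset of $[C]$ with distinct subset sums.

### 4.3 GENERAL MENUS AND UNIT CHARGES

Fields need not share one ratio.

**Theorem 3 (Menus with bounded defect).**

*(a) For every positive integer $U$, the menu of all integer pairs with $1\le c\le\mu\le U$ has defect exactly $U-1$.*

*(b) A finite menu has finite defect if and only if $\mu\ge c$ for all its pairs and at least one of the following holds: its mismatch charges are rational multiples of one another, or all its ratios $\mu/c$ are rational.*

*(c) Any menu with $\mu=c$ for all its pairs has defect zero.*

Part (c) contains the normal form of Anonymous (2027) and its weighted extension. For unit charges, we can also say exactly which singleton-target edits are needed.

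**Proposition 1 (A tight unit-charge normal form).** *Let $c_j=\mu_j=1$ for all $j$, and let $b$ be an integer with $0\le b<r$.*

*(a) Every record with a singleton report has a replacement satisfying (3) in which either there are no writes, or every survivor agrees with every write and has distance exactly $b$.*

*(b) Conversely, fix records $o_0,o$ and a word $v\in\{0,1\}^r$ with $d(v,o)\le b$. Suppose that $o$ has no writes, or that $v$ agrees with every write and $d(v,o)=b$. Then there is a binary-labeled domain in which $\Omega_b(o)=\{v\}$ and $o$ is the unique cheapest record with its report.*

Part (b) makes no assertion about the report at the center. Appendix D proves Theorem 3 and Proposition 1.

## 5 COMPUTING RADII AND PROTECTING FIELDS

Suppose $\mu_j\ge c_j$ for all $j$. For a world $v$ and disjoint sets $R,X\subseteq E$, let $o^{v,R,X}$ be obtained from $o_0$ by writing $v_j$ on $R$ and $1-v_j$ on $X$. We require each of these fields to change. Let $D\subseteq E\setminus(R\cup X)$ consist of fields recorded in $o_0$. Deleting $D$ raises the distance of $w$ by

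$$
\pi_w(D)=\sum_{j\in D}\bigl(\mu_j-c_j\mathbf 1[o_{0j}\ne w_j]\bigr)\ge0 .
$$

**Corollary 1 (Radii and protection).** *Consider an instance whose menu has finite defect $\Delta$.*

*(a) For every nonempty target $T$, a finite radius $\rho_T$ is attained by a $\Delta$-aligned record. Freezing a field set $P$ makes $T$ unreachable within $a$ if and only if $P$ meets the edit set of every allowed $\Delta$-aligned record with report $T$.*

*(b) If $\mu_j\ge c_j$ for all $j$, then $\rho_{\{\ell\}}$ is the minimum of $\kappa(R\cup X\cup D)$ over $v,R,X,D$ as above, subject to*

$$
y(v)=\ell,\qquad |X|\le\Delta,\qquad \kappa(R\cup X\cup D)\le a,
$$

$$
d(v,o^{v,R,X})+\pi_v(D)\le b,
$$

$$
\pi_w(D)>b-d(w,o^{v,R,X})\quad\text{for all }w\in\Omega_b(o^{v,R,X})\text{ with }y(w)\ne\ell .
$$

*Proof.* By (3), the replacement of an allowed record is allowed and costs no more. It also avoids every field set that the original avoids. This proves (a).

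For (b), deletion admits no new world because $\pi_w(D)\ge0$. The last two constraints therefore say exactly that $v$ survives and that no world with another label does. Thus every feasible choice gives an allowed record with report $\{\ell\}$. Conversely, take a $\Delta$-aligned optimum and any survivor $v$. Its agreeing writes, dissenting writes and deletions give feasible sets $R,X,D$. ∎

At unit charges $X$ is empty, and (b) is the program of Anonymous (2027, Theorem 2). In general, the choice of $X$ multiplies the number of branches by at most $\sum_{i\le\Delta}\binom{|E|}{i}$. Each branch is still a covering problem with one retention constraint. The hardness result of that paper (its Theorem 3) continues to apply.

## 6 CONCLUSION

Exact survivor alignment extends to unequal charges once a controlled number of dissenting writes is permitted. For binary fields and nonempty targets, that number is the maximum length of a rigid sequence. With a common ratio and bounded integer weights, it is finite exactly when a missing value costs at least as much as an incorrect one. Above equality, its growth depends on the arithmetic of the ratio. The optimal dependence on $p$ in (6) is left open.

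## REFERENCES

Noga Alon. On the capacity of digraphs. *European Journal of Combinatorics*, 19:1–5, 1998.

Anonymous. Record-edit robustness under shared corruption budgets. Manuscript under review at ICLR, 2027.

Ramón Béjar, António Morgado, Jordi Planes, and Joao Marques-Silva. On logic-based explainability with partially specified inputs. arXiv:2306.15803, 2023.

Aart Blokhuis. On the Sperner capacity of the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:123–124, 1993.

Karl Bringmann and Philip Wellnitz. On near-linear-time algorithms for dense subset sum. In *SODA*, 2021. arXiv:2010.09096.

A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:31–48, 1993.

Simone Costa and Stefano Della Fiore. A bandwidth refinement of the Erdős distinct subset sums bound. arXiv:2609.27941, 2026.

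Paul Erdős. Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres, Bruxelles, 1955*, pp. 127–137, 1956.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

Willem Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:231–232, 1979.

Alexey Ignatiev, Nina Narodytska, and Joao Marques-Silva. Abduction-based explanations for machine learning models. In *AAAI*, pp. 1511–1519, 2019.

Jean-Luc Lambert. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *Comptes Rendus de l'Académie des Sciences, Série I*, 305:39–40, 1987.

Marvin L. Sahs, Papa A. Sissokho, and Jordan N. Torf. A zero-sum theorem over ℤ. *Integers*, 13:A70, 2013.

N. B. Slater. Gaps and steps for the sequence nθ mod 1. *Proceedings of the Cambridge Philosophical Society*, 63:1115–1123, 1967.

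Endre Szemerédi and Van Vu. Long arithmetic progressions in sumsets: thresholds and bounds. *Journal of the American Mathematical Society*, 19:119–169, 2006.

## A EXCHANGES AND FORCED DISSENT

### A.1 Normalization

*Proof of Theorem 1(a).* For every $w\in\{0,1\}^r$, whether or not it lies in $\mathcal H$, define the slack

$$
\sigma(w,o)=\begin{cases}\gamma\lfloor(b-d(w,o))/\gamma\rfloor,&\Gamma=\gamma\mathbb Z,\\ b-d(w,o),&\Gamma\text{ dense}.\end{cases}
$$

A world survives exactly when its slack is nonnegative. In the discrete case, distances from one record differ by multiples of $\gamma$. Hence $b-d(w,o)=\sigma(w,o)+\phi$ for a single $\phi\in[0,\gamma)$ independent of $w$. Let $I=(\phi-\gamma,\phi]$ in that case, and let $I=\{0\}$ in the dense case.

Suppose the charges on $X(o,V)$ are not rigid for some witness set $V$. Then some exchange $(A,B)$ on $X(o,V)$ has drift $\varepsilon\in I$. Define $o'$ by putting $\mathtt M$ on $A$, putting $1-o_j$ on $B$, and keeping $o$ elsewhere. The contribution of field $j$ to the distance of $w$ changes as follows.

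| | $w_j\ne o_j$ | $w_j=o_j$ |
|---|---|---|
| $j\in A$ | $\mu_j-c_j$ | $\mu_j$ |
| $j\in B$ | $-c_j$ | $c_j$ |

Thus $d(w,o')=d(w,o)+\varepsilon+\xi(w)$, where

$$
\xi(w)=\sum_{j\in A:\,w_j=o_j}c_j+2\sum_{j\in B:\,w_j=o_j}c_j
$$

is a nonnegative element of $\Gamma$. In the discrete case $\phi-\varepsilon\in[0,\gamma)$, and in the dense case $\varepsilon=0$. In both cases,

$$
\sigma(w,o')=\sigma(w,o)-\xi(w). \tag{8}
$$

By (2), $\xi$ vanishes on $V$. Therefore $V\subseteq\Omega_b(o')\subseteq\Omega_b(o)$, and the report is unchanged. Since $A\cup B\subseteq S(o)$, we also have $S(o')\subseteq S(o)$.

As $A\cup B$ is nonempty, $\xi$ is positive somewhere on $\{0,1\}^r$. By (8), the sum of the slacks over the cube strictly decreases. There are finitely many records, so repeating this step terminates. At termination, the dissenting charges of every witness set are rigid. ∎

### A.2 Two worlds force every rigid sequence

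*Proof of Theorem 1(b).* Let $(c_j,\mu_j)_{j\le n}$ be rigid. We first choose $\eta\in\Gamma$ and $\phi$ with $0\le\phi<\eta\le c_1$ such that no drift lies in $(\phi-\eta,\phi]$. In the discrete case, take $\eta=\gamma$ and a window given by rigidity. In the dense case, take $\phi=0$ and a positive $\eta\in\Gamma$ smaller than the absolute value of every drift. One drift is $-c_1$, so $\eta<c_1$.

Since $\eta\in\Gamma$, we can append disjoint finite sets $L_0,L_1$ of further fields, with charges from the menu, such that $c(L_1)-c(L_0)=\eta$. For $i\in\{0,1\}$, let the world $u_i$ have ones exactly on $L_i$ and label $i$. Use the all-zero center and unit edit costs, with

$$
E=[n],\qquad a=n,\qquad b=c(L_0)+c([n])+\phi .
$$

Both worlds survive at the center because $\eta\le c_1$.

For an allowed record, let $A$ be the fields of $[n]$ that are missing and $B$ those that are zero. Set $\varepsilon(\varnothing,\varnothing)=0$. Then

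$$
d(u_0,o)=b-\phi+\varepsilon(A,B),\qquad d(u_1,o)=d(u_0,o)+\eta .
$$

The report is a singleton exactly when $\varepsilon(A,B)\in(\phi-\eta,\phi]$. This happens exactly when $A=B=\varnothing$, that is, when the record writes one on all of $[n]$. All these writes disagree with both worlds.

This record has no replacement satisfying (3) other than itself, so $\Delta(\mathcal C)\ge n$. Together with (a), this proves the formula for the defect. ∎

**Full editability.** For the menus of Theorem 2, take $L_0=\varnothing$ and let $L_1$ be one field of weight one. That field may then be made editable. If it is missing, the two worlds have equal distances. If it is recorded, the same two distances as above occur in some order. Every singleton report therefore still requires all $n$ writes.

## B UNIT WEIGHTS AND RATIONAL RATIOS

In Appendices B and C, the windows are the intervals $(\phi-1,\phi]$ with $0\le\phi<1$. The drifts are $(\lambda-1)c(A)-c(B)$. By Theorem 1, it suffices to bound the lengths of rigid sequences of weights.

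### B.1 The threshold and the unweighted defect

*Proof of Theorem 2(a).* If $\lambda<1$, every drift is at most $\lambda-1$. The window $(\lambda-1,\lambda]$ then shows that every sequence is rigid. If $\lambda=1$, the exchange $(\{j\},\varnothing)$ has zero drift, so no nonempty sequence is rigid. ∎

*Proof of Theorem 2(b).* Consider at least $\lceil\lambda\rceil$ unit weights and a window $(\phi-1,\phi]$. Put $m=\lceil\lambda-\phi\rceil$, so that $1\le m\le\lceil\lambda\rceil$. An exchange with $|A|=1$ and $|B|=m-1$ has drift $\lambda-m$, which lies in the window. Hence the sequence is not rigid.

Now consider $n=\lceil\lambda\rceil-1$ unit weights. A drift with $A\neq\varnothing$ is at least $\lambda-n>0$. A drift with $A=\varnothing$ is at most $-1$. No drift lies in $(-1,0]$, so this sequence is rigid. ∎

**Integer budgets.** The last argument uses $\phi=0$, so its forcing instance has $a=b=n$. For $\lambda<1$, use the same worlds $0^{n+1}$ and $0^n1$, with center $0^{n+1}$, budgets $a=b=n$ and arbitrary $n$. The record $1^n0$ has a singleton report. In any record with a singleton report, the first $n$ fields contribute more than $n-1$ to the distance. Fewer than $1/(1-\lambda)$ of them can therefore differ from one. The number of dissenting writes is again unbounded.

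### B.2 Logarithmic growth

*Proof of Theorem 2(c).* **Upper bound.** Let $c_1,\dots,c_n\in[C]$ be rigid, with $n\ge1$. In particular, no drift is zero.

On $Q=\{0,\dots,p-1\}$, let $\tau(t)=(t-q)\bmod p$. Since $0<q<p$, the difference $\tau(t)-t$ is either $p-q$ or $-q$. Let $F$ be the real $Q\times Q$ matrix with $F(t,t)=1$, with $F(t,\tau(t))=-1$, and with all other entries zero. Its row sums vanish, so its rank is at most $p-1$. Hence $F^{\otimes n}$ has rank at most $(p-1)^n$.

Partition $Q^n$ into classes by the value of $\sum_jc_jt_j$. Suppose $t\ne t'$ and $F^{\otimes n}(t,t')\ne0$. Then $t'_j-t_j\in\{0,p-q,-q\}$ for all $j$. Let $A$ be the indices with difference $p-q$ and $B$ those with difference $-q$. This is an exchange, and

$$
\sum_jc_j(t'_j-t_j)=q\,\varepsilon(A,B)\ne0 .
$$

So $t$ and $t'$ lie in different classes. The principal submatrix of $F^{\otimes n}$ on each class is therefore an identity matrix, and each class has at most $(p-1)^n$ elements.

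There are at most $1+n(p-1)C\le npC$ classes. Thus

$$
\Bigl(\frac p{p-1}\Bigr)^n\le npC .
$$

Put $x=n/p$. Using $\ln\frac p{p-1}\ge\frac1p$ and $\ln x\le x/2$, we obtain $x\le x/2+\ln(p^2C)$. Hence $n\le2p\ln(p^2C)$.

**Lower bound.** Take $p-1$ copies of the weight $qp^i$ for each $0\le i\le\lfloor\log_p(C/q)\rfloor$. Suppose an exchange uses $s_i$ copies of $qp^i$, of which $\alpha_i$ lie in $A$. Its drift is the integer

$$
\sum_ip^i(p\alpha_i-qs_i).
$$

Let $i$ be least with $s_i>0$. Modulo $p^{i+1}$, the drift is $-qs_ip^i$. This is nonzero because $\gcd(p,q)=1$ and $0<s_i<p$. No window contains a nonzero integer, so the sequence is rigid. ∎

## C RATIOS WITHOUT A SMALL DENOMINATOR

Assume the hypothesis of Theorem 2(d). With the integers in (5), write

$$
N=N_\lambda(C),\qquad \theta=\lambda-1,\qquad K=q^-+q^+ .
$$

### C.1 Approximation from both sides

**Lemma 1.** *We have $\lambda C<2N$, $K\le2N$ and $\theta K<2N-1$. If $C\ge2$, then $1/\theta<2N$. Moreover, the set*

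$$
\Lambda=\{k\theta-l:\ k,l\in\mathbb Z,\ 0\le k<K\}
$$

*meets every interval of length $1/C$.*

*Proof.* Put $\delta^-=q^-\lambda-p^-$ and $\delta^+=p^+-q^+\lambda$. We first show that both are positive. This is clear for irrational λ. Otherwise $\lambda=p_0/q_0$ in lowest terms with $q_0>C$. For each sign, choose $q\in[q_0-1]$ with $qp_0\equiv\pm1\pmod{q_0}$. Then $q\lambda\mp1/q_0$ is a positive integer smaller than $p_0$. Hence $p^-,p^+<p_0$, whereas a zero error would require a numerator divisible by $p_0$.

It follows that

$$
p^+\delta^-+p^-\delta^+=\lambda(p^+q^--p^-q^+)
$$

is a positive integer multiple of λ. The left side is less than $2N/C$, so $\lambda C<2N$.

Next, $\lambda K=p^-+p^++\delta^--\delta^+<2N+1$. This gives $K\le2N$. Since $K\ge2$, it also gives $\theta K=\lambda K-K<2N-1$.

If $C\ge2$, then $p^+>q^+$ gives $q^+\theta=p^+-q^+-\delta^+>1/2$. Thus $1/\theta<2q^+<2N$.

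Finally, take a point of $\Lambda$ with index $k$. If $k<q^+$, the index $k+q^-$ is in range and gives a point larger by $\delta^-$. If $k\ge q^+$, the index $k-q^+$ is in range and gives a point larger by $\delta^+$. The set $\Lambda$ is discrete and periodic, so all its gaps are shorter than $1/C$. ∎

### C.2 A progression of signed sums

A *signed sum* of a sequence is a linear combination of its terms with coefficients in $\{-1,0,1\}$. We use the theorem of Fine and Wilf (1965): a word with periods $z$ and $z'$, and length at least $z+z'-\gcd(z,z')$, has period $\gcd(z,z')$.

**Lemma 2.** *Let $L\ge1$ be an integer, and take a sequence of at least $4C+L$ integers in $[C]$. There is $g\in[C]$ such that, for each integer $0\le k\le L$, some subsequence of at most $2C/g+k$ terms has every multiple of $g$ in $[-C-gk,\,C+gk]$ as a signed sum.*

*Proof.* We work in rounds with a pool of unused terms, initially the whole sequence. At the start of a round, let $g$ be the gcd of the pool. Put $W=g\mathbb Z\cap[-C,C]$ and $Y=\{0\}$.

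While some pool term $z$ makes

$$
\bigl(Y\cup(Y+z)\cup(Y-z)\bigr)\cap W
$$

larger than $Y$, replace $Y$ by this set and remove $z$ from the pool. Every element of $Y$ is a signed sum of the terms removed in the current round. The round removes at most $|W|-1\le2C/g$ terms.

When the round stops, every remaining pool term is a period of the indicator word of $Y$ on $\{-C,\dots,C\}$. This word has length $2C+1$. By repeated use of the Fine–Wilf theorem, the gcd $g'$ of the remaining pool is also a period. If $g'=g$, then $Y=W$ because $0\in Y$, and we stop. Otherwise $g'\ge2g$, and we start a new round.

Since the gcd at least doubles between rounds, fewer than $2C(1+\frac12+\frac14+\cdots)=4C$ terms are ever removed. The pool therefore always has at least $L$ terms. Its gcd is at most $C$, so the process ends.

The terms removed in the last round prove the case $k=0$. Each remaining term $z$ is a multiple of $g$ with $g\le z\le C$. If the signed sums cover the multiples of $g$ in $[-t,t]$, where $t\ge C$, then adding $z$ covers those in $[-t-g,t+g]$. Induction on $k$ completes the proof. ∎

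### C.3 Matching bounds

*Proof of Theorem 2(d).* Lemma 1 gives $N>\lambda C/2$.

**Lower bound.** Take $N-1$ copies of the weight $C$. An exchange with $q=|A|$ and $p=|A\cup B|$ has drift $C(q\lambda-p)$, where $1\le p<N$. If $q=0$, this drift is at most $-1$.

If $N=p^+$, minimality of $p^+$ shows that no drift lies in $(-1,0]$. If $N=p^-$, minimality of $p^-$ shows that no drift lies in $[0,1)$. There are finitely many drifts, so in the latter case $(\phi-1,\phi]$ avoids them all when $\phi$ is close enough to one. The sequence is rigid in both cases.

**Upper bound.** If $C=1$, then $N=\lceil\lambda\rceil$ and part (b) applies. Let $C\ge2$. Subsequences of rigid sequences are rigid. It therefore suffices to take $64N$ weights and a window $I=(\phi-1,\phi]$, and to find a drift in $I$.

Sort the weights. Call the smallest $46N$ *low*, the next $6N$ *middle*, and the largest $12N$ *high*. Let $h$ be the largest low weight and $h'\ge h$ the largest middle weight. By Lemma 1, both $C$ and $\theta C$ are less than $2N$.

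*Step 1: adjustable sums from the low weights.* Group equal low weights into fours. At most $3C$ weights are left over, so there are at least $10N\ge4C+2N$ groups. Apply Lemma 2 with $L=2N$ to one representative of each group, obtaining $g$.

If a sequence has total $s$ and signed sum $x$, then two copies of it have the subset sum $s+x$. Use the first two members of each group, with $k=K$. We obtain

$$
0\le s_A\le(2C+K)h
$$

such that $s_A+x$ is a subset sum of these members for every $x\in g\mathbb Z$ with $|x|\le C+gK$.

If $\theta g>1$, use the other two members of each group, with $k=\lceil\theta K\rceil+1\le2N$. We obtain $s_B$ such that $s_B+z$ is a subset sum of those members for every $z\in g\mathbb Z$ with $|z|\le\theta gK+1$. Since $1/g<\theta$ and $1<\theta C$,

$$
0\le s_B\le(2C/g+\theta K+2)h\le\theta(4C+K)h. \tag{9}
$$

If $\theta g\le1$, set $s_B=0$ and permit only $z=0$. The outer bounds of (9) still hold. Call the values of $x$ and $z$ just described *available*.

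*Step 2: coarse balancing.* Start from the number $\theta s_A-s_B$. Subtract middle weights one at a time, using at least one, and stop as soon as the result is negative. Each middle weight is at least $h$, so this uses at most

$$
\theta(2C+K)+1<6N
$$

weights. The result is at least $-s_B-h'$.

Now add $\theta$ times a high weight, one weight at a time, until the result is nonnegative. Each high weight is at least $h'$. By (9) and Lemma 1, this uses at most

$$
\frac{s_B+h'}{\theta h'}+1\le4C+K+\frac1\theta+1\le(8N-4)+2N+2N+1<12N
$$

weights. The final value $e$ satisfies $0\le e<\theta C$.

Put the chosen middle weights in $B$ and the chosen high weights in $A$. For available $x$ and $z$, add low weights of total $s_A+x$ to $A$ and low weights of total $s_B+z$ to $B$. The two sets are disjoint and $B$ is nonempty. We have an exchange with drift

$$
e+\theta x-z .
$$

*Step 3: entering the window.* Put $x_0=-g\lfloor e/(\theta g)\rfloor$ and $e_0=e+\theta x_0$. Then $|x_0|<C$ and $0\le e_0<\theta g$.

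Suppose $\theta g\le1$. Both $x_0$ and $x_0-g$ are available, giving the drifts $e_0$ and $e_0-\theta g$. If $e_0\le\phi$, the first lies in $I$. Otherwise $\phi-1<e_0-\theta g<0$, and the second does.

Suppose $\theta g>1$. The interval $(I-e_0)/g$ has length $1/g\ge1/C$. By Lemma 1, there are integers $k,l$ with $0\le k<K$ and

$$
e_0+\theta gk-gl\in I .
$$

The value $x=x_0+gk$ is available. Since $I\subset(-1,1)$ and $0\le e_0+\theta gk<\theta gK$, the value $z=gl$ is also available. The resulting drift lies in $I$.

Thus no sequence of $64N$ weights is rigid. ∎

**The examples of Section 4.2.** Consecutive continued-fraction convergents $p_i/q_i$ of an irrational λ lie on opposite sides of it and satisfy $|q_i\lambda-p_i|<1/q_{i+1}$. For the least $i\ge0$ with $q_{i+1}\ge C$, this gives $N\le p_{i+1}$. Bounded partial quotients imply $p_{i+1}=O_\lambda(C)$, so (7) gives $\Delta(\lambda,C)=\Theta_\lambda(C)$. For $1<\lambda<3/2$ and $C=2$, the stated bound follows from $\Delta\ge N-1$ and $1/\theta<2N$.

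## D GENERAL MENUS AND THE UNIT-CHARGE FORM

*Proof of Theorem 3.* (a) Take any $U$ pairs from the menu. Set $t_0=0$ and

$$
t_j=\begin{cases}t_{j-1}-c_j,&t_{j-1}\ge c_j,\\ t_{j-1}+\mu_j-c_j,&t_{j-1}<c_j.\end{cases}
$$

All $U+1$ values lie in $\{0,\dots,U-1\}$, so two of them coincide. The steps between these two form an exchange with zero drift. Hence the defect is at most $U-1$. The menu contains $(1,U)$, so Theorem 2(b) gives equality.

(b) Subsequences of rigid sequences are rigid. A finite menu therefore has finite defect exactly when, for each of its pairs $(c,\mu)$, the rigid sequences repeating that pair have bounded length. There are three cases.

If $\mu<c$, every drift of such a sequence is at most $\mu-c<0$. The window $\{0\}$ in the dense case, or a window with $\phi$ close to $\gamma$ in the discrete case, avoids them all. The length is unbounded.

If $\mu/c=p/q\ge1$ is rational, then $p$ copies admit a zero drift, with $|A|=q$ and $|B|=p-q$. The length is bounded.

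If $\mu/c>1$ is irrational, no drift is zero. When $\Gamma$ is dense, the length is therefore unbounded. When $\Gamma=\gamma\mathbb Z$, divide all charges by $\gamma$. The length is then at most $\Delta(\mu/c,\,c/\gamma)$, which is finite by Theorem 2(d).

For a finite menu, $\Gamma$ is discrete exactly when the mismatch charges are rational multiples of one another. This proves the criterion.

(c) The exchange $(\{j\},\varnothing)$ has zero drift, so only the empty sequence is rigid. ∎

*Proof of Proposition 1.* (a) Among the replacements satisfying (3), choose one with the fewest writes. Suppose it has a write $j$ and a survivor $v$ that either disagrees with this write or has distance at most $b-1$. Erase field $j$. No distance decreases, $v$ survives, and the edit set does not grow. The new record satisfies (3) and has fewer writes, a contradiction.

(b) Let $\mathcal H$ consist of $v$, labeled one, and all words $w$ with $d(w,o)>b$, labeled zero. Then $\Omega_b(o)=\{v\}$. Let $o'$ be any record with report $\{1\}$. Under unit charges, a word has distance at most $b$ exactly when it agrees with at least $r-b$ recorded fields.

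Suppose some field $j$ is recorded in $o'$ and $o'_j\ne o_j$. Since $v$ survives at $o'$, there is a set $J\ni j$ of $r-b$ fields recorded in $o'$. Choose a word $w$ that agrees with $o'$ on $J$ and disagrees with every recorded field of $o$ outside $J$. Then $d(w,o')\le b$. Its agreements with $o$ lie in $J\setminus\{j\}$, so $d(w,o)>b$. Thus $w$ is a label-zero survivor of $o'$, a contradiction.

It follows that $o'$ is obtained from $o$ by erasing recorded fields. None of them is a write of $o$, since erasing a write would exclude $v$. Each erased field therefore lies outside $S(o)$ and adds to the edit cost. Hence either $o'=o$ or $o'$ costs strictly more. ∎
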